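# Sparse Sampling for General-Sum Partially Observable Stochastic Games with Continuous Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that share a physical environment usually have different goals and private, real-valued sensors. The standard model for such problems is the partially observable stochastic game (POSG). Becker and Sunberg gave an equilibrium error bound for particle approximations of POSGs that is free of the size of the state space, but it requires finitely many observations. This paper removes the size of the observation spaces as well, for general-sum games with any number of players. We sample one private observation tree per player and take the product of the trees. Every joint policy of the resulting finite game can be lifted to the POSG with nearly the same utilities and deviation incentives, and conversely. If each sensor has a bounded likelihood ratio, the number of particles and the width of the trees are polynomial in these bounds, the horizon, and the number of players. The particle count is optimal for any fixed number of players. With wider trees, the guarantee also holds under the original Rényi divergence assumption.

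## 1 Introduction

This paper concerns equilibrium planning when neither the states nor the observations of a game can be enumerated. Vehicles negotiating a merge are a typical example. Their objectives are neither shared nor opposed, and each acts on measurements that the others cannot see.

For one agent, the problem is a partially observable Markov decision process (POMDP), and sampling handles both spaces. A planner represents beliefs by weighted particles, branches on a few sampled observations, and plans again when the real observation arrives [12]. Becker and Sunberg [3] brought particle beliefs to games through the conditional distribution information set tree (CDIT). Their analysis covers continuous states, but not continuous observations. The obstacle is strategic. When a player receives an observation that was never sampled, finding a good action is not enough. The player must also behave as the others expect, since otherwise their policies stop being best responses.

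The contributions are as follows. After the background in Section 2, Section 3 defines the *product CDIT*, a finite game built from independently sampled private trees. Section 4 gives an algorithm that lifts its policies to all observations. Section 5 proves the main result, Theorem 5.8: lifting preserves every utility and deviation incentive up to a small error, with sample sizes that do not involve the size of the state or observation spaces. Finally, Section 6 proves a lower bound on the number of particles.

## 2 Background

### 2.1 Partially observable stochastic games

There are $n$ players. The state space $\mathcal S$ and the observation spaces $\mathcal O^i$ are standard Borel. The action sets are finite, with $|\mathcal A^i|\ge2$ and $\mathcal A=\prod_i\mathcal A^i$. The players choose a joint action $a_t$ at times $t=0,\dots,D$, where $D\ge1$. The state starts at $s_0\sim b_0$ and moves according to a kernel $\mathcal T$.

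Before acting at time $t\ge1$, player $i$ receives an observation $o^i_t$ with density $\mathcal Z^i(\cdot\mid s_{t-1},a_{t-1},s_t)$ relative to a $\sigma$-finite measure. The players' observations are independent given the transition. A policy $\pi^i$ measurably maps the player's own history to a distribution over actions. We call a complete private history $h^i=(a^i_0,o^i_1,\dots,o^i_D,a^i_D)$ a *path*.

Rewards are scaled so that each return $R^k=\sum_t\gamma^tr^k(s_t,a_t)$ lies in $[-1,1]$. Define

$$
U^k(\pi)=\mathbb E_\pi R^k,\qquad U^k_*(\pi)=\sup_{\pi'}U^k(\pi',\pi^{-k}),\qquad \delta^k(\pi)=U^k_*(\pi)-U^k(\pi),
$$

and $\mathrm{NashConv}(\pi)=\sum_k\delta^k(\pi)$. The $2n$ numbers $U^k(\pi),U^k_*(\pi)$ are the *scores* of $\pi$. If two joint policies, possibly in different games, have scores within $\epsilon$, then their deviation incentives $\delta^k$ are within $2\epsilon$. We write

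$$
H=D+1,\qquad \ell_i=H\ln|\mathcal A^i|>1,\qquad \ell=\max_i\ell_i .
$$

### 2.2 Particle weighting and sparse sampling

Sparse sampling [8] replaces each expectation in a Bellman recursion with an average over a fixed number of children. Its particle versions [10, 12], and the analysis in [3], assume a bound $d_\infty$ on the density of the posterior state trajectory relative to the prior. By Bayes' rule, this Rényi divergence bound reads as follows.

**Assumption 1 (joint bound).** For every joint action sequence, almost every state trajectory that it generates, and almost every $o_{1:D}$,

$$
\prod_{t,i}\mathcal Z^i(o^i_t\mid s_{t-1},a_{t-1},s_t)\le d_\infty\,P(o_{1:D}\mid a_{0:D-1}),
$$

where $P$ is the density of the joint observations given the actions.

This constant measures what all players could learn by pooling their sensors. We also use a condition on each sensor separately.

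**Assumption 2 (private bounds).** Each player $i$ has a constant $K_i$ and a *reference sensor* $q^i$, which is a conditional density for the next observation given the player's own past. With the same quantifiers as above,

$$
\prod_{t=1}^D\mathcal Z^i(o^i_t\mid s_{t-1},a_{t-1},s_t)\le K_i\prod_{t=1}^Dq^i(o^i_t\mid a^i_0,o^i_1,\dots,a^i_{t-1}). \tag{1}
$$

Let $K=\max_iK_i\ge1$. If $\mathcal Z^i(\cdot\mid s,a,s')$ is always dominated by one function with integral $\kappa$, then $K_i=\kappa^D$ works. This covers every finite observation space, and also fixed Gaussian noise around a bounded mean, for which $d_\infty$ can be infinite. Neither assumption requires continuity.

Both $d_\infty$ and $K_i$ can grow exponentially with the horizon, but they depend differently on $n$. If the state consists of $n$ fair bits and each player sees a different one, then $K_i=2$ while $d_\infty=2^n$.

### 2.3 Limitations of the existing CDIT guarantee

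The main general-sum result of [3], its Theorem 5.5, states that

$$
\mathrm{NashConv}(\pi)\le\sum_k[\delta^k_s(\pi)+2\epsilon], \tag{2}
$$

where $\delta^k_s$ is the deviation incentive in a sampled surrogate game. The proof takes a union bound over the set $\Sigma$ of pure joint policies. The resulting probability is nontrivial only if the number of particles is at least of order $d_\infty^2\epsilon^{-2}\ln|\Sigma|$. The expression displayed for $|\Sigma|$ in [3] counts histories. The number of policies satisfies $\ln|\Sigma|\ge\sum_i|\mathcal O^i|^D\ln|\mathcal A^i|$.

Two features of the construction also matter when observations are atomless. First, policies take a default action outside the sampled tree, and real play leaves the tree almost surely. Second, each private observation occurs in only one joint sample, so within the tree it reveals what everyone else saw.

### 2.4 Limitations of other approximations

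Quantization gives asymptotic approximations of teams [14] and Bayesian games [6] under continuity assumptions. Recent finite-sample analyses with continuous observations [9, 15] concern one agent, and the POSG solver of [5] concerns finite zero-sum games. Dudík and Gordon [4] sample chance outcomes to compute correlated equilibria of succinct extensive form games.

The closest precedent for a product construction is the subsampling theorem for free games [1]. It preserves the optimal value of a cooperative game with one round. Here there are many rounds, and each player's incentives must be preserved at every joint policy.

### 2.5 Summary of Improvements

The table compares guarantees of the form (2) at constant failure probability.

| | [3], Assumption 1 | Here, Assumption 1 | Here, Assumption 2 |
|---|---|---|---|
| Observations | finite | arbitrary | arbitrary |
| Particles $C$ | $\Omega(d_\infty^2\ln\lvert\Sigma\rvert/\epsilon^2)$ | $O(d_\infty H\ln\lvert\mathcal A\rvert/\epsilon^2)$ | $O(n\sum_iK_i\ell_i/\epsilon^2)$ |
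| Tree width | $C$ | $\mathrm{poly}(C,\lvert\mathcal A\rvert^D)$ | $\mathrm{poly}(n,K,\ell,1/\epsilon)$ |

We also prove a converse to (2), so the finite game loses no approximate equilibrium payoffs.

## 3 Product conditional distribution information set trees

The construction samples states first and observations second. We describe it under Assumption 2 and then adapt it to Assumption 1.

### 3.1 The particle game

A *particle* $\xi$ is a trajectory tree in the sense of [7]. Draw $s_0\sim b_0$, draw one successor for each joint action, and continue to depth $D$. The particle then assigns a state trajectory and returns $R^k(\xi,a)$ to every joint action sequence $a$.

Draw independent particles $\xi_1,\dots,\xi_C$. In the *particle game*, one of them is chosen uniformly and kept hidden. States are read from it, and observations come from the true sensors.

For a particle, a joint action sequence, and player $i$'s observations, define

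$$
L^i_t=\min\Big\{K_i,\ \prod_{t'\le t}\frac{\mathcal Z^i(o^i_{t'}\mid s_{t'-1},a_{t'-1},s_{t'})}{q^i(o^i_{t'}\mid a^i_0,\dots,a^i_{t'-1})}\Big\},\qquad L^i=L^i_D,
$$

with $L^i_t=0$ if a denominator vanishes. Bounding the minimum by each of its arguments shows that, at every history,

$$
L^i_0=1,\qquad \mathbb E_{o^i_{t+1}\sim q^i}L^i_{t+1}\le L^i_t. \tag{3}
$$

Let $\mathcal M^i$ be the set of path laws obtained by running a policy against the reference sensor $q^i$. For any path laws $\mu=(\mu^1,\dots,\mu^n)$, put

$$
u^k(\mu,\xi)=\int R^k(\xi,a)\prod_iL^i\;d\mu^1\cdots d\mu^n,\qquad \hat U^k(\mu)=\frac1C\sum_cu^k(\mu,\xi_c). \tag{4}
$$

We identify a policy with its path law. For a joint policy $\pi$ of the POSG, (1) makes the truncation inactive almost everywhere, and the densities $q^i$ cancel. So $u^k(\pi,\xi)\in[-1,1]$ is the expected return when states are read from $\xi$, and $\hat U^k(\pi)$ is the utility in the particle game. Each term of (4) involves $\xi$ only along one action sequence, which gives $\mathbb E_\xi u^k(\pi,\xi)=U^k(\pi)$. This change of measure is Witsenhausen's static reduction [17].

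### 3.2 Combining private observation trees

Independently for each player $i$, grow a tree of depth $D$ and width $M$. At each node of depth less than $D$, each action of player $i$ has $M$ children, labeled by independent observations from $q^i$. A *leaf* is a node of depth $D$ together with a final action, so every leaf carries a path.

A node of the *product CDIT* is a tuple of private nodes of equal depth. Player $i$'s information set is its own component. Each player chooses an action and moves, independently of the others, to a uniformly random child. Particle $\xi_c$ has weight $\prod_iL^i_t$, and normalizing these weights would give the usual particle belief. We leave them unnormalized and pay player $k$ the amount $\frac1C\sum_cR^k(\xi_c,a)\prod_iL^i$ at the end.

This *surrogate game* is finite and has perfect recall. It is zero-sum if the POSG is. Let $\tilde{\mathcal M}^i$ be the set of leaf laws produced by policies on tree $i$. The surrogate utility is (4), evaluated at laws in $\tilde{\mathcal M}^i$. From now on, $\delta^k_s$ denotes the deviation incentive in this game. We refer to the reference sensor and the tree as a player's two *processes*.

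### 3.3 Reference sensors under the joint bound

Under Assumption 1, we construct $q^i$ from the particles. Take the conditional law of player $i$'s next observation in the particle game when all other players act uniformly at random. Define it arbitrarily after histories of density zero. Then

$$
\prod_tq^i=\frac1{C|\mathcal A^{-i}|^D}\sum_c\sum_{a^{-i}_{0:D-1}}\prod_t\mathcal Z^i .
$$

Thus (1) holds along every sampled particle with $K_i=C|\mathcal A|^D$, and (4) again gives the utilities of the particle game. We use this value of $K_i$ whenever trees are built under Assumption 1.

## 4 Lifting policies from a product CDIT

A surrogate policy is a table indexed by sampled observations, and it has no natural extension to others. We replace it by a policy that approximately maximizes an artificial terminal reward defined on *all* paths.

For a bounded function $f$ of player $i$'s path, consider the recursion

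$$
Q(h_D,a)=f(h_D,a),\qquad V(h_t)=\ln\Big(\frac1{|\mathcal A^i|}\sum_ae^{Q(h_t,a)}\Big),\qquad Q(h_t,a)=\mathbb E_oV(h_t,a,o)\quad(t<D).
$$

The *soft policy* plays $a$ with probability proportional to $e^{Q(h_t,a)}$. This is the maximum causal entropy policy of [18]. With $o\sim q^i$, denote the root value by $V(f)$ and the path law by $\mu_f$. On the tree, denote them by $\tilde V(f)$ and $\tilde\mu_f$. For $\theta=(\theta^1,\dots,\theta^n)$, the corresponding joint policies are $\mu_\theta$ and $\tilde\mu_\theta$. We write $\mu(f)=\int f\,d\mu$.

A *test* for player $i$ is a function

$$
g(h^i)=\pm\hat U^k(h^i,\mu^{-i}),\qquad 1\le k\le n,\quad \mu^j\in\mathcal M^j\cup\tilde{\mathcal M}^j\ \ (j\ne i),
$$

where $h^i$ stands for the point mass at that path. Tests record the effect of player $i$ on everyone's utility. Let $\mathcal F_i$ be their convex hull. It is symmetric, contains $0$, and does not depend on tree $i$.

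Given $\epsilon\in(0,1]$, set

$$
B=5K,\qquad \tau=\frac{\epsilon}{6n},\qquad \eta=\frac{\tau}{B^2},\qquad \zeta=\frac{\eta\tau}4,\qquad \rho=\frac{2\ell}{\tau}+1 .
$$

**Fitting.** Given a surrogate joint policy $\nu$, start from $\theta=0$. While some score of $\tilde\mu_\theta$ differs from that of $\nu$ by more than $n\tau$, do the following.

1. Let $k$ be the player with that score. If it is a best-response score, take a best response to whichever joint policy has the larger score, and substitute it for player $k$'s policy in both. In either case, we now have two joint policies whose utilities for $k$ differ by more than $n\tau$.
2. Change one into the other, one player at a time. Some change moves this utility by more than $\tau$. It yields a player $i$ and a test $g$ with $\nu^i(g)-\tilde\mu_{\theta^i}(g)>\tau$.
3. Replace $\theta^i$ by $\theta^i+\eta g$.

This is a boosting procedure in the style of Trevisan, Tulsiani, and Vadhan [16]. Every test it uses is a finite sum over particles and other players' leaves, so it can be evaluated on any path.

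**Execution.** At each real history, player $i$ grows a fresh tree of width $M$ below that history. The player evaluates the recursion for $\theta^i$ on it and draws an action from the soft policy at its root. Execution needs no communication. We call the resulting joint policy $\mathrm{Lift}(\nu)$.

## 5 Convergence guarantees for product CDITs

The analysis has four parts. Section 5.1 controls products of particle weights. Section 5.2 compares the POSG with the particle game, and Section 5.3 compares the particle game with the surrogate. Section 5.4 combines these comparisons. Section 5.5 then derives running times.

We use one counting device throughout. In either process, a path can be generated from a uniform *seed* in $[0,1]^D$. A fixed measurable rule converts its $t$th coordinate and the current history into the next observation or child. The policy uses separate randomness. A path is therefore determined by its seed and its action sequence. Once the seed is fixed, all policies of player $i$ together produce at most $e^{\ell_i}$ paths.

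### 5.1 Products of Particle Weights

The weight $\prod_iL^i$ can be exponential in $n$. Averaging over all combinations of separately drawn paths, as in tensor Monte Carlo [2], keeps its second moment bounded.

Call tree $j$ *balanced* if the following holds for every particle, every node of depth $t<D$, and every joint action sequence $a_{0:t}$ consistent with the node. The average of $L^j_{t+1}$ over the $M$ children under $a^j_t$ is at most $L^j_t+1/(nH)$. By (3) and Hoeffding's inequality, all trees are balanced except with probability at most

$$
nC(M|\mathcal A|)^H\exp\big(-2M/(nHK)^2\big). \tag{5}
$$

**Lemma 5.1.** *Fix a particle, a set $J$ of players, and action sequences for the players outside $J$. For each $j\in J$, independently draw $m_j$ paths from a law in $\mathcal M^j$, or from a law in $\tilde{\mathcal M}^j$ if tree $j$ is balanced. Let $W$ be the average of $\prod_{j\in J}L^j$ over all tuples containing one drawn path per player. If $\sum_{j\in J}K_j/m_j\le1$, then $\mathbb EW\le e$ and $\mathbb EW^2\le e^3$.*

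*Proof.* Take $I\subseteq J$ and fix arbitrary action sequences outside $I$. Generate one path for each $j\in I$, in parallel. Given the past and the current actions, the next observations are independent, and $L^j_{t+1}$ depends only on player $j$'s new observation. By (3) or balance,

$$
\prod_{j\in I}\Big(L^j_t+\frac{D-t}{nH}\Big)
$$

is a supermartingale. Hence $\mathbb E\prod_{j\in I}L^j\le(1+1/n)^n\le e$. Taking $I=J$ proves the first claim.

For the second, choose two tuples independently and uniformly. They use the same draw for exactly the players in $I$ with probability at most $\prod_{j\in I}m_j^{-1}$. In that case, condition on the paths of the first tuple. The factors of the second weight that belong to $I$ are at most $K_j$, and its other paths are fresh. By the previous paragraph, its conditional mean is at most $e\prod_{j\in I}K_j$. Therefore

$$
\mathbb EW^2\le e^2\sum_{I\subseteq J}\prod_{j\in I}\frac{K_j}{m_j}=e^2\prod_{j\in J}\Big(1+\frac{K_j}{m_j}\Big)\le e^3.\qquad\square
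$$

In particular, when the other players' trees are balanced, every $f\in\mathcal F_i$ satisfies $|f|\le eK\le B$.

### 5.2 Uniform Policy Evaluation Error

Define

$$
\Lambda=d_\infty H\ln|\mathcal A|\ \text{ under Assumption 1},\qquad \Lambda=\Big(\sum_i\sqrt{K_i\ell_i}\Big)^2\le n\sum_iK_i\ell_i\ \text{ under Assumption 2}.
$$

**Theorem 5.2.** *With probability at least $1-p$, every joint policy $\pi$ of the POSG and every player $k$ satisfy*

$$
|U^k(\pi)-\hat U^k(\pi)|\le22\sqrt{\frac\Lambda C}+\sqrt{\frac{2\ln(n/p)}C}.
$$

*Proof.* Suppose Assumption 2 holds, and fix $k$. Put $m_i=\lceil\sqrt{\Lambda K_i/\ell_i}\,\rceil$. The number being rounded is at least one, so

$$
\sum_iK_i/m_i\le1,\qquad \sum_im_i\ell_i\le2\Lambda .
$$

Run each $\pi^i$ against its reference sensor $m_i$ times. Let $\omega$ list the seeds and let $y$ list the action sequences. The law of $\omega$ does not depend on $\pi$, and $y$ has at most $e^{2\Lambda}$ possible values. Let $\phi_{\omega,y}(\xi)$ be the average of $R^k\prod_iL^i$ over all tuples of these paths. By (4) and Lemma 5.1,

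$$
\mathbb E\,\phi_{\omega,y}(\xi)=u^k(\pi,\xi),\qquad \mathbb E\,\phi_{\omega,y}(\xi)^2\le e^3 .
$$

The second moment bound holds for each policy separately, so we use a quadratic offset as in [11]. Fix the particles and let $\sigma_c$ be independent fair signs. For every $\lambda>0$ and every $\pi$,

$$
\Big|\sum_c\sigma_cu^k(\pi,\xi_c)\Big|\le\frac{\lambda e^3C}2+\mathbb E_\omega\max_{y,\pm}\Big[\pm\sum_c\sigma_c\phi_{\omega,y}(\xi_c)-\frac\lambda2\sum_c\phi_{\omega,y}(\xi_c)^2\Big].
$$

The right side does not involve $\pi$. For fixed $\omega$, each bracketed variable $X$ has $\mathbb E_\sigma e^{\lambda X}\le1$, because $\cosh x\le e^{x^2/2}$. The expected maximum is thus at most $\ln(2e^{2\Lambda})/\lambda\le3\Lambda/\lambda$. Optimizing $\lambda$ and applying symmetrization gives

$$
\mathbb E\sup_\pi|U^k(\pi)-\hat U^k(\pi)|\le2\sqrt{6e^3\Lambda/C}\le22\sqrt{\Lambda/C}.
$$

The supremum is measurable: by dominated convergence, it can be restricted to a countable set of policies that is dense for convergence in measure. Replacing one particle changes it by at most $2/C$. McDiarmid's inequality and a union bound over $k$ give the claim.

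Under Assumption 1, merge the players into one controller who sees the joint observation and chooses the joint action. Its policies include all joint policies, and it satisfies (1) with constant $d_\infty$. Apply the same argument to this controller, once for each return $R^k$. $\square$

For finite observation spaces the particle game is already finite, so Theorem 5.2 gives a bound of the form (2) without further sampling.

### 5.3 Sufficiency of the Private Trees

In this section the particles are fixed. A tree cannot evaluate all policies accurately, since a policy may behave differently on exactly the sampled observations. We show that it does evaluate the soft policies produced by fitting. We first collect the properties of the recursion that we need.

**Lemma 5.3.** *Let $f,f',g$ be bounded functions of player $i$'s path. Parts (a)–(c) hold in either process, with $\mu$ ranging over the path laws of that process.*

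*(a) $\sup_\mu\mu(f)-\ell\le V(f)\le\sup_\mu\mu(f)$, and the supremum is attained.*

*(b) The function $\psi(x)=V(f+xg)$ satisfies $\psi'(x)=\mu_{f+xg}(g)$ and $0\le\psi''(x)\le\|g\|_\infty^2$.*

*(c) $|V(f)-V(f')|\le\sup_\mu\mu(|f-f'|)$.*

*(d) Suppose $|f|\le b$, and grow a tree of width $M$ below any history. Its root value and root action values are within $x$ of those of the reference process, except with probability at most $2M^He^\ell\exp(-Mx^2/(2b^2H^2))$.*

The proof is in the appendix. For $|g|\le B$, part (b) gives, in either process,

$$
\mu_f(g)\le\frac{V(f+\eta g)-V(f)}\eta\le\mu_f(g)+\frac\tau2. \tag{6}
$$

So accurate values yield accurate behavior. To obtain accurate values on all of $\mathcal F_i$, we approximate that class by a small random set.

**Lemma 5.4.** *Fix balanced trees for the players other than $i$, and let $0<\alpha\le1$. There are an integer $N=O(B^2\alpha^{-2}(\ell+\ln(B/\alpha)))$ and a random set $\mathcal G$, independent of tree $i$, of at most $\exp(4n^2K\ell N)$ functions bounded by $B$. Each $f\in\mathcal F_i$ has a random approximant $\bar f\in\mathcal G$ with*

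$$
\mathbb E\sup_\mu\mu(|f-\bar f|)\le2\alpha .
$$

*The supremum may be taken over $\mathcal M^i$, or over $\tilde{\mathcal M}^i$ for any fixed tree. If the tests in $f$ use only tree laws, then $\bar f$ is computed from $N$ records. Each record lists a sign, a player, a particle, and $\lceil nK\rceil$ leaves of every other tree.*

**Lemma 5.5.** *There is $M_0=\tilde O(n^{14}K^{13}\ell^8\epsilon^{-12})$ such that, for $M\ge M_0$, with probability at least $1-p/2$ all trees are balanced and*

$$
|V(f)-\tilde V(f)|\le\zeta\qquad\text{for all } i \text{ and all } f\in\rho\mathcal F_i. \tag{7}
$$

Here $\tilde O$ hides factors polylogarithmic in $n,K,\ell,C,1/\epsilon,1/p$. Both lemmas are proved in the appendix. The next two assume the event of Lemma 5.5.

**Lemma 5.6.** *If $\theta^i\in(\rho-1)\mathcal F_i$ for all $i$, then the scores of $\mu_\theta$ in the particle game are within $n\tau$ of the scores of $\tilde\mu_\theta$ in the surrogate.*

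*Proof.* Let $g$ be a test for player $i$. Both $\theta^i$ and $\theta^i+\eta g$ lie in $\rho\mathcal F_i$. By (7), the difference quotients in (6) for the two processes differ by at most $2\zeta/\eta=\tau/2$. Hence

$$
|\mu_{\theta^i}(g)-\tilde\mu_{\theta^i}(g)|\le\tau .
$$

Tests allow each other player to use either process. We can therefore move the players from one process to the other in turn, changing $\hat U^k$ by at most $\tau$ each time. This proves the claim for utilities.

For the best-response score of $k$, move only the other players. This costs at most $(n-1)\tau$, uniformly over player $k$'s deviation. It remains to compare the suprema of $\mu(g)$ over $\mathcal M^k$ and $\tilde{\mathcal M}^k$, where $g=\hat U^k(\cdot,\tilde\mu_\theta^{-k})$. Apply Lemma 5.3(a) and (7) to $\rho g$. The suprema differ by at most $(\ell+\zeta)/\rho\le\tau$. $\square$

**Lemma 5.7.** *For every surrogate joint policy $\nu$, fitting stops after at most $2\ell/(\eta\tau)$ updates per player. Its output satisfies $\theta^i\in(\rho-1)\mathcal F_i$, and the scores of $\tilde\mu_\theta$ are within $n\tau$ of those of $\nu$. The same holds for joint policies of the particle game, with $\mu_\theta$ in place of $\tilde\mu_\theta$.*

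*Proof.* The potential $\tilde V(\theta^i)-\nu^i(\theta^i)$ starts at zero, and it is at least $-\ell$ by Lemma 5.3(a). By (6), an update of player $i$ changes it by at most

$$
\eta\big[\tilde\mu_{\theta^i}(g)+\tau/2-\nu^i(g)\big]<-\eta\tau/2 .
$$

This bounds the number of updates. Each update adds $\eta$ times a test, so $\theta^i\in(2\ell/\tau)\mathcal F_i$. The claim about scores is the stopping condition. The argument is unchanged if the procedure is run in the reference processes. $\square$

### 5.4 General-Sum Nash Equilibrium Approximation

We can now prove the main result.

**Theorem 5.8.** *Consider a general-sum POSG that satisfies Assumption 1 or Assumption 2, and let $0<\epsilon\le1$ and $0<p\le1/2$. There are an absolute constant $c_0$ and a threshold $M_1=\tilde O(n^{14}K^{13}\ell^8\epsilon^{-12})$ with the following property. If*

$$
C\ge c_0\,\frac{\Lambda+\ln(2n/p)}{\epsilon^2}\qquad\text{and}\qquad M\ge M_1,
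$$

*then both statements below hold with probability at least $1-p$.*

*(i) For every surrogate joint policy $\nu$, the scores of $\mathrm{Lift}(\nu)$ in the POSG are within $\epsilon$ of the scores of $\nu$. In particular,*

$$
\mathrm{NashConv}(\mathrm{Lift}(\nu))\le\sum_k[\delta^k_s(\nu)+2\epsilon].
$$

*(ii) For every joint policy $\pi$ of the POSG, some surrogate joint policy has scores within $\epsilon$ of those of $\pi$.*

*Proof.* Take $c_0=132^2$ and apply Theorem 5.2 with failure probability $p/2$. The evaluation error is then at most $\epsilon/3$ for all joint policies. So scores in the POSG and the particle game differ by at most $\epsilon/3$. Given the particles, the event of Lemma 5.5 has probability at least $1-p/2$. Assume both events.

Let $\theta$ be fitted to $\nu$. By Lemmas 5.7 and 5.6, the scores of $\mu_\theta$ in the particle game are within $2n\tau=\epsilon/3$ of those of $\nu$.

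It remains to account for execution. Put $\chi=\epsilon/(18nH)$ and note that $|\theta^i|\le\rho B$. By Lemma 5.3(d), at any history, all estimated action values are within $\chi$ of the exact ones with probability at least $1-\chi$. This requires width $\tilde O(\rho^2B^2H^2\ell/\chi^2)$, which is within the stated bound on $M_1$. On that event, each action has at least $e^{-2\chi}$ times its exact soft probability. After averaging over the fresh tree, the executed action distribution is within $3\chi$ of the exact one in total variation.

There are $nH$ decisions. Coupling them shows that execution changes each utility in the POSG by at most $6nH\chi=\epsilon/3$. The same coupling applies when one player follows an arbitrary deviation, so the bound holds for all scores. Adding the three errors proves (i).

For (ii), apply Lemma 5.7 to $\pi$ in the particle game and take $\tilde\mu_\theta$. By Lemma 5.6, the total error is at most $\epsilon/3+2n\tau\le\epsilon$. $\square$

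### 5.5 Computing Equilibria

We charge unit cost for real arithmetic, exponentials and logarithms, for sampling from the model or a reference sensor, and for evaluating rewards and observation densities. Fitting, and each decision during execution, then take time polynomial in the surrogate size $C(M^n|\mathcal A|)^H$.

A generic general-sum solver may take time exponential in that size, which is doubly exponential in $H$ even for constant $K$. Short descriptions avoid this cost, following the idea of Lipton, Markakis, and Mehta [13].

**Theorem 5.9.** *Under Assumption 2, with probability at least $1-p$, a joint policy with $\delta^k\le3\epsilon$ for all $k$ can be computed and executed in time*

$$
\exp\big(\mathrm{poly}(n,K,\ell,1/\epsilon,\ln(1/p))\big).
$$

*For two-player zero-sum games, time $(KH|\mathcal A|\epsilon^{-1}\ln(2/p))^{O(H)}$ suffices.*

*Proof.* Take the smallest $C$ and $M$ allowed by Theorem 5.8, and assume the events in its proof. It suffices to find a surrogate joint policy with all incentives at most $\epsilon$.

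The surrogate has an exact equilibrium $\nu$, by the theorems of Nash and Kuhn. Fitting it would give $\theta^i=\rho f^i$, where $f^i\in\mathcal F_i$ uses only tree laws. Apply Lemma 5.4 with $\alpha=\zeta/(6\rho)$, and choose a realization $\bar f^i$ whose error on tree $i$ is at most $2\alpha$. By Lemma 5.3(c),

$$
|\tilde V(\theta^i+xg)-\tilde V(\rho\bar f^i+xg)|\le\zeta
$$

for every $x$ and every test $g$. By (6), the two soft policies then differ by at most $\tau$ on every test. Changing the players in turn and using Lemma 5.7, the scores of $\tilde\mu_{\rho\bar f}$ are within $2n\tau=\epsilon/3$ of those of $\nu$. Its incentives are therefore at most $\epsilon$.

A leaf has an index of $O(H\ln M+\ell)$ bits, so the records describing $\bar f$ have polynomial total length. Enumerate all such descriptions and evaluate their surrogate incentives by backward induction. Lift the first one whose incentives are all at most $\epsilon$.

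In the zero-sum case, use counterfactual regret minimization instead. After $T$ iterations, each average regret is at most $\Delta|\mathcal I|\sqrt{|\mathcal A|/T}$, where $\Delta$ is the payoff range and $\mathcal I$ is the collection of information sets. The incentives of the average policy are at most twice this bound [19]. Since $\Delta\le2K^2$, the time is polynomial in the surrogate size. $\square$

## 6 A lower bound on the number of particles

The following example shows that the contributions of the players to the particle count must at least add. It applies even when observations are handled exactly.

**Theorem 6.1.** *Fix $D\ge1$, integers $K_i\ge1$ and $|\mathcal A^i|\ge2$, and $0<\epsilon\le1/8$. Put $\Gamma=D\sum_iK_i\lfloor\log_2|\mathcal A^i|\rfloor$. There is a POSG that satisfies Assumption 2 with these parameters and has the following property. If $C\le\Gamma/(64\epsilon^2)$, then with probability at least $1/16$ the particle game has an exact Nash equilibrium at which every player's true incentive is at least $\epsilon$.*

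*Proof.* Take $\gamma=1$. Map each $\mathcal A^i$ onto the sign vectors of length $\lfloor\log_2|\mathcal A^i|\rfloor$. A *cell* is a tuple $(i,x,t,b)$ consisting of a player, a symbol $1\le x\le K_i$, a time $1\le t\le D$, and a coordinate $b$ of that player's sign vector. There are $\Gamma$ cells. The initial state contains a uniform cell and an independent fair sign $\sigma$. The state also records the time and the initial actions.

At time $0$, each player opts in or out. If anyone opts out, all rewards are zero. Otherwise everyone pays $\epsilon$, and at time $t$ everyone receives $\sigma/2$ times coordinate $b$ of player $i$'s action. At time $1$, player $i$ observes $x$. Every other observation is the symbol $1$. A reference sensor that is uniform at time $1$ and constant afterwards verifies Assumption 2.

In the true game, $\sigma$ is independent of all observations. So if everyone opts in, each player gains $\epsilon$ by opting out.

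In the particle game, let $Y_z$ be the sum of the signs of the particles in cell $z$, and put $G=C^{-1}\sum_z|Y_z|$. The best common utility after opting in is $G/2-\epsilon$. It is attained when each player $i$, having seen $x$, plays the signs of $Y_{(i,x,t,b)}$. If $G\ge2\epsilon$, this joint policy maximizes the common utility and is a Nash equilibrium.

Let $\lambda=C/\Gamma$ and $\bar\lambda=\max\{1,\lambda\}\le1/(64\epsilon^2)$. We have $\mathbb EY_z^2=\lambda$ and $\mathbb EY_z^4\le\lambda+3\lambda^2$. Hölder's inequality gives $\mathbb E|Y_z|\ge\lambda/\sqrt{1+3\lambda}$, so $\mathbb EG\ge1/(2\sqrt{\bar\lambda})\ge4\epsilon$. The Cauchy–Schwarz inequality and $G\le1$ give $\mathbb EG^2\le1/\bar\lambda$. By the Paley–Zygmund inequality, $G\ge\mathbb EG/2\ge2\epsilon$ with probability at least $1/16$. $\square$

Since $\Lambda\le3n\Gamma$, the particle count under Assumption 2 is optimal within a factor $O(n)$ at small constant failure probability.

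## 7 Conclusion

A general-sum POSG with bounded likelihood ratios can be replaced by a finite sampled game with the same approximate equilibrium payoffs, whatever the sizes of its state and observation spaces. Independent private trees keep the players' information separate, and fitted terminal rewards extend their policies to unsampled observations.

Several limitations remain. The exponents in the tree width are large and have not been optimized, and the product tree is still exponential in the horizon and the number of players. The construction uses conditionally independent sensor noise, so it does not cover continuous public signals. We also do not know whether the factor $n$ between the upper and lower particle bounds can be removed.

## References

[1] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.

[2] L. Aitchison. Tensor Monte Carlo: Particle methods for the GPU era. *NeurIPS*, 2019.

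[3] T. Becker and Z. Sunberg. Bridging the gap between partially observable stochastic games and sparse POMDP methods. arXiv:2405.18703, 2024.

[4] M. Dudík and G. Gordon. A sampling-based approach to computing equilibria in succinct extensive-form games. *UAI*, 2009.

[5] E. Escudie, M. Sabatelli, and J. Dibangoye. An ε-optimal sequential approach for solving zs-POSGs. arXiv:2602.24092, 2026.

[6] L. Huang and Q. Zhu. Convergence of Bayesian Nash equilibrium in infinite Bayesian games under discretization. arXiv:2102.12059, 2021.

[7] M. Kearns, Y. Mansour, and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.

[8] M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49, 2002.

[9] D. Kong and V. Indelman. Finite-time analysis of MCTS in continuous POMDP planning. arXiv:2605.07703, 2026.

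[10] I. Lev-Yehudi, M. Barenboim, and V. Indelman. Simplifying complex observation models in continuous POMDP planning with probabilistic guarantees and practice. *AAAI*, 2024.

[11] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

[12] M. Lim, T. Becker, M. Kochenderfer, C. Tomlin, and Z. Sunberg. Optimality guarantees for particle belief approximation of POMDPs. *JAIR* 77, 2023.

[13] R. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. *EC*, 2003.

[14] N. Saldi, S. Yüksel, and T. Linder. Finite model approximations and asymptotic optimality of quantized policies in decentralized stochastic control. arXiv:1511.04657, 2015.

[15] K. Tan and Z. Xu. From POMDP theory to deep RL with particle filters. arXiv:2610.27575, 2026.

[16] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

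[17] H. Witsenhausen. Equivalent stochastic control problems. *Mathematics of Control, Signals and Systems* 1, 1988.

[18] B. Ziebart, J. A. Bagnell, and A. Dey. Modeling interaction via the principle of maximum causal entropy. *ICML*, 2010.

[19] M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. *NIPS*, 2007.

## Appendix

### Proof of Lemma 5.3

(a) Replacing each soft backup by a maximum gives the ordinary Bellman recursion. Its root value is $\sup_\mu\mu(f)$, attained by a greedy policy. Each of the $H$ soft backups lies between the maximum minus $\ln|\mathcal A^i|$ and the maximum.

(b) Differentiate the recursion in $x$. All derivatives are bounded by backward induction, so they pass through the expectations. If $a$ is drawn from the soft policy, then

$$
V'(h)=\mathbb E_aQ'(h,a),\qquad V''(h)=\mathbb E_aQ''(h,a)+\operatorname{Var}_aQ'(h,a).
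$$

At the end of a path, $Q'=g$ and $Q''=0$. So $V'$ and $Q'$ are the successive conditional expectations of $g$ under $\mu_{f+xg}$, which proves the formula for $\psi'$. These conditional expectations form a martingale, and $\psi''$ is the sum of its expected squared increments at the action steps. This sum lies between $0$ and $\operatorname{Var}g\le\|g\|_\infty^2$.

(c) Integrate the formula for $\psi'$ over $[0,1]$ with $g=f'-f$.

(d) This is the argument of [8]. All exact values lie in $[-b,b]$. At each node and action, the average of the exact values of the children is within $x/H$ of its mean, except with probability $2\exp(-Mx^2/(2b^2H^2))$. There are at most $(M|\mathcal A^i|)^H\le M^He^\ell$ such pairs. Averages and soft backups are 1-Lipschitz in the maximum norm, so the errors add over at most $H$ levels. $\square$

### Proof of Lemma 5.4

We use Maurey's empirical method with a median of means. Write $f$ as a convex combination of tests, and put $m=\lceil nK\rceil\le2nK$.

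Draw a test $\pm\hat U^k(\cdot,\mu^{-i})$ from the combination, a uniform particle, and $m$ paths from each $\mu^j$ with $j\ne i$. For any path $h^i$, let $\phi(h^i)$ be the average of $\pm R^k\prod_jL^j$ over all tuples formed by $h^i$ and one drawn path of each other player. By (4) and Lemma 5.1,

$$
\mathbb E\phi(h^i)=f(h^i),\qquad \mathbb E\phi(h^i)^2\le e^3K^2\le B^2 .
$$

The function $\phi$ is determined by two lists. The first contains the particle index and the path seeds, and its law does not depend on $f$. The second, which we call the *label*, contains the sign, the player $k$, the process used by each $j\ne i$, and the action sequences. The number of labels is at most

$$
2n\cdot2^{n-1}e^{(n-1)m\ell}\le e^{4n^2K\ell}.
$$

Let $r$ be the smallest odd integer that is at least $8(\ell+\ln(2B/\alpha))$. Take $r$ groups of $\lceil4B^2/\alpha^2\rceil$ independent copies of $\phi$, and let $N$ be the total number of copies. Define $\bar f$ as the pointwise median of the group means, clipped to $[-B,B]$. Given the particle indices and seeds, let $\mathcal G$ contain the functions obtained from all choices of the $N$ labels. This set has the stated size, contains $\bar f$, and depends on neither $f$ nor tree $i$. If only tree laws occur, each copy of $\phi$ is described by one record of the stated form.

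At a fixed path, each group mean has error greater than $\alpha$ with probability at most $1/4$, by Chebyshev's inequality. Hoeffding's inequality then gives

$$
\Pr\big(|\bar f(h^i)-f(h^i)|>\alpha\big)\le e^{-r/8}\le\frac{\alpha e^{-\ell}}{2B}.
$$

In either process, let $\mu^{(a)}$ be the path law of the policy that plays the fixed action sequence $a$. There are at most $e^\ell$ of these laws. Action probabilities are at most one, so every path law satisfies $\mu\le\sum_a\mu^{(a)}$. Consequently,

$$
\mathbb E\sup_\mu\mu(|f-\bar f|)\le\alpha+2B\sum_a\int\Pr\big(|\bar f(h^i)-f(h^i)|>\alpha\big)\,d\mu^{(a)}(h^i)\le2\alpha.\qquad\square
$$

### Proof of Lemma 5.5

Fix $i$ and condition on balanced trees for the other players. Apply Lemma 5.4 with $\alpha=\zeta/(6\rho)$. For a given tree $i$, let $\beta$ be the probability, over $\mathcal G$, that some $g\in\mathcal G$ has $|V(\rho g)-\tilde V(\rho g)|>\rho\alpha$.

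For $f\in\mathcal F_i$, compare $\rho f$ with $\rho\bar f$ in both processes using Lemma 5.3(c), and average over $\bar f$. All values lie in $[-\rho B,\rho B]$, so

$$
|V(\rho f)-\tilde V(\rho f)|\le4\rho\alpha+\rho\alpha+2\rho B\beta .
$$

The right side does not depend on $f$. It is at most $\zeta$ if $\beta\le\alpha/(2B)$.

The set $\mathcal G$ is independent of tree $i$. Lemma 5.3(d), a union bound over $\mathcal G$, and Markov's inequality therefore give

$$
\Pr\Big(\beta>\frac\alpha{2B}\Big)\le\frac{4B}\alpha\,M^H\exp\Big(\ell+4n^2K\ell N-\frac{M\alpha^2}{2B^2H^2}\Big). \tag{8}
$$

The total failure probability is at most (5) plus $n$ times (8). It is at most $p/2$ once $M$ exceeds a threshold of order

$$
\tilde O\big(n^3H^2K^2\ell+n^2K^5H^2\ell^2\alpha^{-4}\big).
$$

Substituting $\alpha^{-1}=O(n^3K^2\ell\epsilon^{-3})$ and $H=O(\ell)$ gives the stated bound on $M_0$. $\square$
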